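# THE CRITICAL SUPPLEMENT SIZE OF BACKTRACKING MATCHING PURSUIT WITHOUT RESTRICTED ISOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backtracking matching pursuit (BMP) repeatedly adds $L$ indices to a candidate set, solves a least squares problem, and discards $L$ indices. Subspace pursuit (SP) is a special case. Existing guarantees for such algorithms rest on restricted eigenvalues, whereas $l_1$ minimization needs only a null space property. This paper shows that a small supplement set removes the need for a constant lower bound on restricted eigenvalues. Let the columns have norm at most one and satisfy two null space type inequalities, with concentration constant $\rho$ and robustness constant $\phi$. Let the candidate size be a sufficiently large multiple of the sparsity $K$. Then BMP stably recovers every $K$-sparse signal if $L<\phi^2/(\rho(1-\rho))$. For $\phi^2<1-\rho$, this threshold cannot be raised. Consequently, BMP decodes every expander matrix of sufficient order $O(K)$ with loss below $1/(2L+2)$. For a random sparse binary ensemble with $N=\Theta(K^3)$ columns and $O(K\log N)$ rows, the critical supplement size for uniform recovery is of order $\log N$, and SP fails.

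***Index Terms*—** Sparse recovery, backtracking matching pursuit, size of supplement set, null space property, expander graphs.

## 1. INTRODUCTION

Sparse recovery asks for a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero entries, given

$$\mathbf y=\mathbf A\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is known and $\mathbf w$ is noise. Subspace pursuit (SP) [2] and CoSaMP [3] are the standard greedy alternatives to $l_1$ minimization. They add $K$ and $2K$ indices per iteration, respectively, and then backtrack. Chen and Gu [1] made this number a free parameter $L$, named the resulting algorithm backtracking matching pursuit (BMP), and asked which $L$ is best.

Under the restricted isometry property (RIP), they proved that every $L$ works, with a condition that becomes more demanding as $L/K$ tends to zero. However, $l_1$ minimization reaches far beyond the RIP. It needs only the robust null space property [4], which is also enjoyed by very sparse binary matrices built from expanders [5]. Whether backtracking is really comparable to convex relaxation should therefore be decided on this larger class.

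This paper shows that the answer depends on $L$, and that small values are the safe ones. Throughout, the candidate set may be a constant factor larger than $K$.

- Under the null space type conditions (2) and (3), BMP succeeds when $L<L^*=\phi^2/(\rho(1-\rho))$ (Theorem 1). For $\phi^2<1-\rho$, it can fail for every $L>L^*$, however large the constant factor is (Theorem 2).
- BMP with $L=1$ decodes every expander of sufficient order with loss below $1/4$ (Corollary 2). One least squares pursuit thus handles both RIP matrices and sparse binary matrices with $O(K\log(eN/K))$ rows.
- On a random binary ensemble with $d=\Theta(\log N)$ ones per column and $N=\Theta(K^3)$, uniform recovery holds for $L\le d/60$. It fails from a constant multiple of $d$ up to the sizes used by SP and CoSaMP (Theorem 4).

### 1.1. Related Works

The proof of Theorem 1 compares the gain from adding indices with the loss from removing them. This strategy comes from the analysis of greedy methods with replacement [8, 9]. Two-stage thresholding with an enlarged candidate set is analyzed in [10] under two-sided restricted eigenvalue bounds.

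The closest result is due to Axiotis and Sviridenko [11]. They show that a single-exchange pursuit succeeds with more than $K\tilde\kappa^2/4$ candidates, where $\tilde\kappa$ is the ratio of the largest restricted eigenvalue of order two to the smallest one of the full order. This removes the upper half of the RIP but keeps the lower half, which expanders need not satisfy (Section 5).

Inequalities between $\|\mathbf v_I\|_1$ and $\|\mathbf A\mathbf v\|_2$ appear in the analysis of the Lasso [13] and of forward greedy algorithms [12]. The inequalities in [12] correspond to $\rho=0$ below.

Berinde et al. [5] showed that $l_1$ minimization treats RIP matrices and expanders alike. Greedy decoders for expanders are known, but they are specialized and use medians or votes over the neighbors of a column [6, 7]. To our knowledge, no least squares pursuit was known to decode all sufficiently good expanders.

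## 2. BACKTRACKING MATCHING PURSUIT

For an index set $I$, let $\mathbf A_I$ and $\mathbf v_I$ be the corresponding submatrix and subvector. Let $\mathrm{ls}(I)\in\mathbb R^N$ be a minimizer of $\|\mathbf y-\mathbf A\mathbf z\|_2$ over vectors supported on $I$. The support of $\mathbf x$ is denoted by $T$.

Table 1 gives the algorithm of [1], with its sparsity input set to a number $s\ge K$. Ties are broken arbitrarily. The choice $L=s$ is SP.

**Table 1.** BMP with candidate size $s$ and supplement size $L$

| Step | Operation |
|---|---|
| Start | $T^0$ indexes the $s$ largest magnitudes of $\mathbf A^{\mathrm T}\mathbf y$. |
| Fit | $\mathbf x^l=\mathrm{ls}(T^l)$ and $\mathbf r^l=\mathbf y-\mathbf A\mathbf x^l$. |
| Supplement | $\Delta$ indexes the $L$ largest magnitudes of $\mathbf A^{\mathrm T}\mathbf r^l$ outside $T^l$. |
| Backtrack | $T^{l+1}\subset T^l\cup\Delta$ indexes the $s$ largest magnitudes of $\mathrm{ls}(T^l\cup\Delta)$. Return to Fit. |

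Assume that all columns have norm at most one and that $s+L\le N$. Put

$$k=K+L,\qquad n=s+k .$$

We use two conditions, with constants $0<\phi\le1$, $0\le\rho\le1/2$ and $\tau>0$. For every $n$-sparse vector $\mathbf v$,

$$\phi\|\mathbf v\|_1\le\sqrt n\,\|\mathbf A\mathbf v\|_2, \tag{2}$$

$$\|\mathbf v_I\|_1\le\rho\|\mathbf v\|_1+\tau\sqrt k\,\|\mathbf A\mathbf v\|_2\quad\text{whenever }|I|\le k. \tag{3}$$

Condition (2) is necessary for any decoder to recover all $n$-sparse signals with $l_1$ error at most $\sqrt n\|\mathbf w\|_2/\phi$. Indeed, the observation $\mathbf A\mathbf v$ may come from $\mathbf v$ without noise, or from $\mathbf 0$ with noise $\mathbf A\mathbf v$.

For $\rho<1/2$, condition (3) is the robust null space property [4], rearranged and required only on sparse vectors. For $\rho=1/2$ it follows from (2) with a large enough $\tau$, and $\tau$ then drops out of the results.

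## 3. PERFORMANCE GUARANTEES

Let $s>k$, and define

$$\theta_1=\frac{Ln}{s-k}\left(\frac{\rho(1-\rho)}{\phi^2}+(1-2\rho)\frac{\tau}{\phi}\sqrt{\frac kn}\right). \tag{4}$$

If the columns have unit norm and their pairwise inner products are at most $\mu$ in magnitude, define also

$$\theta_2=\frac{(1+L\mu)\,n}{(s-k)\,\phi^2}\left(\frac14+L\mu+\frac L{\sqrt n}\right). \tag{5}$$

**Theorem 1.** *Assume (2), and let $\theta<1$. Suppose that either (3) holds and $\theta_1\le\theta$, or the columns have unit norm and $\theta_2\le\theta$. Put $q=(1-\theta)\phi^2/(2n)$. Then for every $K$-sparse $\mathbf x$, every $\mathbf w$ and every $l\ge0$,*

$$\|\mathbf r^l\|_2\le\max\left\{(1-q)^{l/2}\|\mathbf y\|_2,\ \frac{144\|\mathbf w\|_2}{1-\theta}\right\}, \tag{6}$$

$$\|\mathbf x-\mathbf x^l\|_1\le\frac{\sqrt n}{\phi}\left(\|\mathbf r^l\|_2+\|\mathbf w\|_2\right). \tag{7}$$

*If $\mathbf w=\mathbf 0$, then $\|\mathbf r^{l+1}\|_2^2\le(1-q)\|\mathbf r^l\|_2^2$ for every $l$.*

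*Proof.* Inequality (7) is (2) applied to $\mathbf x-\mathbf x^l$. The proof of (6) has three parts. We first bound the gain and the loss of one iteration, then relate them through a product of two $l_1$ norms, and finally deduce the contraction.

*Gain and loss.* Write

$$S=T^l,\quad J=S\cup\Delta,\quad \mathbf z=\mathrm{ls}(J),\quad \tilde{\mathbf r}=\mathbf y-\mathbf A\mathbf z,\quad \mathbf c=\mathbf A^{\mathrm T}\mathbf r^l.$$

Let $F$, $H$, $F'$ and $\nu$ be the Euclidean norms of $\mathbf r^l$, $\tilde{\mathbf r}$, $\mathbf r^{l+1}$ and $\mathbf w$. Put $g=\|\mathbf r^l-\tilde{\mathbf r}\|_2$. Orthogonality gives

$$\mathbf c_S=\mathbf 0,\qquad g^2=F^2-H^2,\qquad \langle\mathbf r^l,\tilde{\mathbf r}\rangle=H^2,\qquad \mathbf c_\Delta=\mathbf A_\Delta^{\mathrm T}(\mathbf r^l-\tilde{\mathbf r}).$$

The set $\Delta$ contains an index at which $|c_i|$ is maximal, so $\|\mathbf c\|_\infty\le g$. Moreover,

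$$\mathbf c^{\mathrm T}(\mathbf x-\mathbf x^l)=\langle\mathbf r^l,\mathbf r^l-\mathbf w\rangle\ge F^2-F\nu.$$

Together with (7), this gives, for $F>0$,

$$g\ge\frac{\phi F}{\sqrt n}\cdot\frac{F-\nu}{F+\nu}. \tag{8}$$

Now consider the error $\mathbf e=\mathbf x-\mathbf z$ just before backtracking. It is supported on $T\cup J$ and is therefore $n$-sparse. Put

$$R=\|\mathbf A\mathbf e\|_2,\qquad V=\|\mathbf e\|_1,\qquad Y=\|\mathbf e_S\|_1 .$$

Since $\mathbf A\mathbf e=\tilde{\mathbf r}-\mathbf w$,

$$R\le H+\nu,\qquad V\le\sqrt nR/\phi,\qquad \mathbf c^{\mathrm T}\mathbf e\ge H^2-F\nu. \tag{9}$$

Let $D=J\setminus T^{l+1}$ be the set of $L$ discarded indices. At least $s-k$ retained indices lie in $S\setminus T$, where $e_i=-z_i$. Their coefficients are at least as large in magnitude as the discarded ones. Also, $\tilde{\mathbf r}$ is orthogonal to the columns in $D$. Hence

$$\|\mathbf z_D\|_\infty\le\frac Y{s-k},\qquad F'^2\le H^2+\|\mathbf A_D\mathbf z_D\|_2^2. \tag{10}$$

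*The product bound.* We claim that there are $X,Z\ge0$ such that

$$\mathbf c^{\mathrm T}\mathbf e\le gX,\qquad\|\mathbf A_D\mathbf z_D\|_2\le Z,\qquad XZ\le\theta R^2,\qquad Z\le2R. \tag{11}$$

In the scenario $\theta_1\le\theta$, take $X=V-Y$ and $Z=LY/(s-k)$. The first two inequalities follow from $\mathbf c_S=\mathbf 0$, $\|\mathbf c\|_\infty\le g$ and (10).

The number $X$ is the $l_1$ norm of $\mathbf e$ on $(T\cup\Delta)\setminus S$, a set of at most $k$ indices. By (3), $u=X-\rho V$ is at most $\tau\sqrt kR$. Therefore

$$XY=\rho(1-\rho)V^2+(1-2\rho)Vu-u^2\le nR^2\left(\frac{\rho(1-\rho)}{\phi^2}+(1-2\rho)\frac\tau\phi\sqrt{\frac kn}\right),$$

which gives $XZ\le\theta_1R^2$.

Next, $Z\le\lambda R$ with $\lambda=L\sqrt n/(\phi(s-k))$. Applying (3) to a coordinate vector gives $\tau\sqrt k\ge1-\rho$. As $\sqrt n/\phi\ge2$,

$$\theta_1=\lambda\left(\rho(1-\rho)\frac{\sqrt n}\phi+(1-2\rho)\tau\sqrt k\right)\ge\lambda(1-\rho)\ge\frac\lambda2 .$$

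Thus $\lambda<2$, and (11) holds.

In the scenario $\theta_2\le\theta$, put $\beta=1+L\mu$. Any $L$ columns form a matrix of squared spectral norm at most $\beta$. Hence $\|\mathbf c_\Delta\|_1\le\sqrt{\beta L}\,g$, and $|c_i|\le\sqrt{\beta/L}\,g$ outside $\Delta$. Correlating $\mathbf A\mathbf e$ with a single column gives $\|\mathbf e\|_\infty\le R+\mu V$. The first two inequalities of (11) therefore hold with

$$X=\sqrt{\beta/L}\,(V-Y+LR+L\mu V),\qquad Z=\frac{\sqrt{\beta L}\,Y}{s-k}.$$

By (9),

$$XZ\le\frac{\beta}{s-k}\left(\frac{V^2}4+LRV+L\mu V^2\right)\le\theta_2R^2,\qquad Z\le\frac{\sqrt{\beta Ln}}{\phi(s-k)}R\le\theta_2R.$$

This proves (11) in both scenarios.

*Contraction.* Put $\eta=(1-\theta)/48$. By (9)–(11), we always have $F'^2\le H^2+4(H+\nu)^2$. There are three cases.

If $F\le\nu/\eta$, this bound gives $F'\le3\nu/\eta=144\nu/(1-\theta)$.

If $\nu<\eta F$ and $H<F/4$, it gives $F'^2\le F^2/2\le(1-q)F^2$.

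If $\nu<\eta F$ and $H\ge F/4$, then (9) and (11) give $gX\ge(1-16\eta)H^2>0$ and $R\le(1+4\eta)H$. Consequently,

$$Z\le\frac{\theta R^2}X\le\theta g\,\frac{(1+4\eta)^2}{1-16\eta}\le\frac{\theta g}{1-24\eta}=\frac{2\theta g}{1+\theta}\le\sqrt\theta\,g.$$

By (8), $g^2\ge\phi^2F^2/(2n)$. Hence

$$F'^2\le H^2+\theta g^2=F^2-(1-\theta)g^2\le(1-q)F^2 .$$

Since $\|\mathbf r^0\|_2\le\|\mathbf y\|_2$, induction yields (6). For $\nu=0$, the three cases give the last assertion. □

As $s/k$ grows, $\theta_1$ tends to $L/L^*$, where

$$L^*=\frac{\phi^2}{\rho(1-\rho)} \tag{12}$$

and $L^*=\infty$ if $\rho=0$. So for every $L<L^*$ there is a constant $C=C(L,\rho,\phi,\tau)$ such that BMP succeeds whenever $s\ge CK$ and (2) and (3) hold. Taking $\rho=1/2$ shows that (2) alone suffices when $L<4\phi^2$.

The guarantee extends to signals that are not sparse, still without an upper RIP bound.

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 hold with $2K$ in place of $K$. Let $\mathbf x\in\mathbb R^N$ be arbitrary, and let $\sigma_K$ be its $l_1$ distance to the set of $K$-sparse vectors. Then*

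$$\|\mathbf x-\mathbf x^l\|_1\le2\sigma_K+\frac{\sqrt n}\phi\left((1-q)^{l/2}\|\mathbf y\|_2+\frac{145}{1-\theta}\Big(\frac{\sigma_K}{\sqrt K}+\|\mathbf w\|_2\Big)\right).$$

*Proof.* We use Maurey's sampling argument [14], and may assume $\sigma_K>0$. Let $\mathbf u$ be $\mathbf x$ with its $K$ largest entries set to zero. Draw $K$ independent indices with probabilities $|u_i|/\sigma_K$. Let $\tilde{\mathbf u}$ be the average of the corresponding coordinate vectors, each multiplied by $\sigma_K\,\mathrm{sign}(u_i)$.

Then $\mathbb E\tilde{\mathbf u}=\mathbf u$ and $\mathbb E\|\mathbf A(\mathbf u-\tilde{\mathbf u})\|_2^2\le\sigma_K^2/K$. Fix an outcome that satisfies this bound. The vector $\mathbf x-\mathbf u+\tilde{\mathbf u}$ is $2K$-sparse and lies within $2\sigma_K$ of $\mathbf x$ in $l_1$. Apply Theorem 1 to it, with noise $\mathbf w+\mathbf A(\mathbf u-\tilde{\mathbf u})$. □

The next theorem shows that (12) is the exact threshold.

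**Theorem 2.** *Let $0<\rho\le1/2$, $0<\phi^2<1-\rho$ and $L>L^*$. There are $\tau$ and $C$, depending only on $\rho,\phi,L$, with the following property. For all $K\ge2$ and $s\ge CK$, there are a matrix with columns of norm at most one that satisfies (2) and (3), and a $K$-sparse signal, such that noiseless BMP misses $K-1$ indices of the support in every iteration.*

*Proof.* Put $b=(1-\rho)/\rho\ge1$. By the assumptions, we can fix $\psi>\phi$, $0<a<1$, $\gamma>1$ and $\kappa>0$ with

$$\psi^2\le a^2(1-\rho),\qquad\gamma\psi^2\le a^2L\rho(1-\rho),\qquad a^2+\kappa^2b^2<1. \tag{13}$$

Let $f=\psi^2/(\rho^2n)$. The columns are indexed by four disjoint sets $\{0\}$, $U$, $S$, $\Delta$, of sizes $1$, $K-1$, $s-1$, $L$.

For a vector $\mathbf v$, let $\sigma_U,\sigma_S,\sigma_\Delta$ be the sums of its entries over these sets, and put $\sigma=\sigma_U+\gamma\sigma_\Delta$. Let $\mathbf v_U^\circ$ and $\mathbf v_S^\circ$ be the subvectors with their means subtracted. Define

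$$\mathbf A\mathbf v=\Big(v_0+\frac{\sigma_S}n,\ \ \kappa(b\sigma_U+\sigma_S),\ \ \sqrt f\,\sigma,\ \ a\sigma_\Delta,\ \ a\mathbf v_U^\circ,\ \ a\mathbf v_S^\circ,\ \ \kappa\mathbf v_\Delta\Big).$$

By (13), all columns have norm at most one when $n$ is large.

We first verify (2) and (3). Write $R=\|\mathbf A\mathbf v\|_2$. Implied constants below depend only on $\rho,\phi,L$. The coordinates of $\mathbf A\mathbf v$ show that

$$\sigma=O(\sqrt nR),\qquad\sigma_U=\sigma+O(R),\qquad\sigma_S=-b\sigma+O(R),$$

and hence that

$$|v_0|+\|\mathbf v_\Delta\|_1+\|\mathbf v_U\|_1\le|\sigma|+O(\sqrt KR). \tag{14}$$

Also, $\|\mathbf v_S\|_1\le\sqrt{s-1}\,\|\mathbf v_S\|_2\le W+O(R)$, where $W^2=b^2\sigma^2+n\|\mathbf v_S^\circ\|_2^2$. By Cauchy–Schwarz and (13),

$$(|\sigma|+W)^2\le\frac{\sigma^2}\rho+\frac{W^2}{1-\rho}=\frac{\sigma^2}{\rho^2}+\frac{n\|\mathbf v_S^\circ\|_2^2}{1-\rho}\le\frac{nR^2}{\psi^2}.$$

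So $\|\mathbf v\|_1\le\sqrt nR/\psi+O(\sqrt KR)$. Since $\psi>\phi$, this gives (2) for large $C$.

If $|I|\le k$, then

$$\|\mathbf v_{I\cap S}\|_1\le\frac{k|\sigma_S|}{s-1}+\sqrt k\,\|\mathbf v_S^\circ\|_2=O(\sqrt kR).$$

With (14), this gives $\|\mathbf v_I\|_1\le|\sigma|+O(\sqrt kR)$. On the other hand, $\|\mathbf v\|_1\ge|\sigma_U|+|\sigma_S|\ge|\sigma|/\rho-O(R)$. These two bounds prove (3).

Now let $x_0=n$, let $x_i=1/(K-1)$ on $U$, and let $\mathbf x$ vanish elsewhere. Then $\mathbf y=(n,\kappa b,\sqrt f,0,\dots,0)$. Its correlations exceed one on $\{0\}\cup S$ and are at most one elsewhere, so $T^0=\{0\}\cup S$.

The fitted coefficients are $n-b/n$ at index $0$ and $b/(s-1)$ on $S$. The residual is $(0,0,\sqrt f,0,\dots,0)$. Its correlations are $f$ on $U$ and $\gamma f$ on $\Delta$, so the supplement set is $\Delta$.

The columns in $\Delta$ are orthogonal to those in $T^0$, so the old coefficients do not change. Each new coefficient equals

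$$\frac{\gamma f}{\gamma^2fL+a^2L+\kappa^2}<\frac{\gamma f}{a^2L}\le\frac bn .$$

For large $n$, this is smaller than all the old coefficients. Hence $T^1=T^0$, and the iteration repeats forever. □

The matrix in this proof has full column rank and serves only to locate the threshold. Section 5 exhibits failure on typical underdetermined matrices.

## 4. COMPUTATIONAL COMPLEXITY

Let $x_{\min}$ be the smallest nonzero magnitude in $\mathbf x\ne\mathbf 0$.

**Theorem 3.** *Under the hypotheses of Theorem 1 with $\mathbf w=\mathbf 0$, we have $\mathbf x^l=\mathbf x$ for all $l\ge n_{\mathrm{it}}$, where*

$$n_{\mathrm{it}}\le\min\left\{1+\frac2q\ln\frac{\sqrt n\|\mathbf x\|_1}{\phi\,x_{\min}},\ \ K\Big(1+\frac2q\ln\frac{K\sqrt n}\phi\Big)\right\}.$$

*Proof.* Let $\xi_1\ge\xi_2\ge\cdots$ be the magnitudes of the entries of $\mathbf x$. Suppose that $\|\mathbf r^l\|_2<\phi\xi_j/\sqrt n$. By (7), $T^l$ contains the $j$ largest entries, and therefore $\|\mathbf r^l\|_2\le K\xi_{j+1}$.

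The residual norm starts at no more than $\|\mathbf x\|_1\le K\xi_1$, and each iteration multiplies it by at most $e^{-q/2}$. Applying the observation to $\xi_j=x_{\min}$ gives the first bound. Applying it to $j=1,2,\dots$ in turn gives the second. □

For $s=O(K)$ and fixed $\theta$ and $\phi$, the first bound is $O(K\log(2K\|\mathbf x\|_1/x_{\min}))$. The second does not depend on the signal at all. If each column has $d$ nonzero entries and $L=1$, one iteration costs $O(dN+K^2)$ arithmetic operations, by updating a Cholesky factor.

## 5. SPARSE BINARY MATRICES

Let $\mathbf B\in\{0,1\}^{M\times N}$ have $d$ ones per column. It is an $(n,\varepsilon)$-expander if any $j\le n$ columns together meet at least $(1-\varepsilon)dj$ rows. We call $n$ the order and $\varepsilon$ the loss. Put $\mathbf A=\mathbf B/\sqrt d$.

Expansion gives no constant lower bound on restricted eigenvalues. Take one column, and let each of its rows meet $m$ further columns that are otherwise disjoint. This configuration has loss at most $1/d$. The vector with entry $1$ on the first column and $-1/m$ on the others has $\|\mathbf v\|_2\ge1$ and $\|\mathbf A\mathbf v\|_2^2=(d-1)/m$. The smallest restricted eigenvalue of order $n$ can thus be $O(d^2/n)$. Theorem 1 applies nevertheless.

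**Corollary 2.** *An $(n,\varepsilon)$-expander with $\varepsilon\le1/4$ satisfies (2) and (3) with $\phi=1-2\varepsilon$, $\rho=2\varepsilon$ and $\tau=1$. Hence, if*

$$\varepsilon<\frac1{2L+2}$$

*and $s\ge C(\varepsilon,L)K$, the conclusions of Theorems 1 and 3 hold for every $(s+K+L,\varepsilon)$-expander.*

*Proof.* We use the collision count of [5]. Order the support of an $n$-sparse $\mathbf v$ by decreasing magnitude, and assign each row to the first of these columns that meets it. Call all other incidences of these columns late.

The first $j$ columns have at most $\varepsilon dj$ late incidences. Give each incidence of column $i$ the weight $|v_i|$. By summation by parts, the total late weight is at most $\varepsilon d\|\mathbf v\|_1$.

At most $d|I|$ rows are assigned to columns in $I$. On these rows, $\mathbf B\mathbf v$ has $l_1$ norm at least $d\|\mathbf v_I\|_1-2\varepsilon d\|\mathbf v\|_1$. Cauchy–Schwarz gives

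$$\|\mathbf v_I\|_1\le2\varepsilon\|\mathbf v\|_1+\sqrt{|I|}\,\|\mathbf A\mathbf v\|_2 .$$

This yields (3), and it yields (2) when $I$ is the support of $\mathbf v$. Finally, $L^*=1/(2\varepsilon)-1$. □

The enlargement of the candidate set can be modest. For $L=1$, $s=2K+2$ and $\varepsilon=1/20$, using (4) with $\rho=1/2$ gives $\theta_1=3/(4\cdot0.81)<0.93$.

For fixed $\varepsilon$, expanders of order $O(K)$ exist with $O(K\log(eN/K))$ rows [4]. For every fixed $\alpha>0$, explicit ones exist with $K^{1+\alpha}(\log N)^{O(1)}$ rows [15]. By Corollaries 1 and 2, BMP with $L=1$ is a stable and robust decoder for both families.

We now locate the critical supplement size for a standard random ensemble. Divide the rows into $d$ blocks of $p$ rows. Independently for each column and each block, place a single one in a uniformly random row of the block.

**Theorem 4.** *Fix an integer $\Lambda\ge4$, and let*

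$$p=11000\Lambda^2K,\qquad N=4\Lambda Kp^2,\qquad d=\lceil200\Lambda\log_2N\rceil,$$

*so that $M=dp=O(K\log(N/K))$. For all large $K$, the following statements about noiseless BMP hold together with probability at least $0.99$.*

*(i) If $4K\le s\le\Lambda K$ and $L\le d/60$, then BMP recovers every $K$-sparse signal.*

*(ii) There is a nonzero $K$-sparse signal such that, whenever $K\le s\le\Lambda K$ and $40\Lambda d\le L\le2\Lambda K$, no candidate set $T^l$ meets its support.*

*Proof.* We use the Chernoff bound $\Pr(X\ge t)\le2^{-t}$, valid for sums of independent indicators when $t\ge6\mathbb EX$ [16].

For (i), expose the ones of $j\le2\Lambda K$ fixed columns in turn. Each falls in an occupied row with conditional probability at most $1/120$. By comparison with a binomial variable, at least $dj/20$ of them do so with probability at most $2^{-dj/20}\le N^{-2j}$. A union bound shows that $\mathbf B$ is a $(2\Lambda K,1/20)$-expander with probability $1-o(1)$. Then (2) holds with $\phi=0.9$.

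Some two columns share seven rows with probability at most $N^2(d/p)^7=o(1)$. Otherwise $\mu\le6/d$, so $L\mu\le0.1$ and

$$\theta_2\le\frac{1.1\cdot(5/3)\cdot0.35}{0.81}+o(1)<0.8 .$$

Theorem 3 gives (i).

The proof of (ii) has three steps. We work with $\mathbf B$, since BMP is invariant under scaling.

*Choice of the signal.* Call the first rows of blocks $1,2,3,4$ hubs. Let $P$ be the set of columns meeting hubs $1$ and $2$, and $Q$ the set meeting hubs $3$ and $4$. With probability $1-o(1)$, both sets have size between $2\Lambda K$ and $8\Lambda K$. Some column meets three hubs with probability at most $4N/p^3<0.001$, and we exclude this event.

Let $m=\lfloor K/4\rfloor$. For $i=1,\dots,4$, let $T_i$ consist of the first $m$ columns that meet hub $i$ and no other hub. These exist with probability $1-o(1)$. Let $U$ be the union of $P$, $Q$ and the four sets $T_i$, so that $|U|\le17\Lambda K$.

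Put $\omega=1/(100\Lambda)$. Condition on all hub incidences and on one column $j$. Outside the hubs, the total overlap of column $j$ with the columns of $U\setminus\{j\}$ is a sum of independent indicators. Its mean is at most $17\Lambda Kd/(p-1)\le\omega d/6$. Thus, with probability at least $1-1/N$, this overlap is at most $\omega d$ for all $j$.

It follows that, for every $\mathbf v$ supported on $U$ and every column $j$,

$$(\mathbf B^{\mathrm T}\mathbf B\mathbf v)_j=\sum_{\text{hubs }i\text{ met by }j}(\mathbf B\mathbf v)_i+d_jv_j+\epsilon_j,\qquad|\epsilon_j|\le\omega d\|\mathbf v\|_\infty. \tag{15}$$

Here $d_j\le d$ counts the other rows of column $j$, and $d_j=d-2$ on $P\cup Q$.

Put $h=m/(2d)$. For large $K$ we have $h\ge3$, $m\ge K/5$ and $d\le K$. Let $\mathbf x$ equal $h$ on $T_1\cup T_2$, equal $1$ on $T_3\cup T_4$, and vanish elsewhere.

The hub values of $\mathbf B\mathbf x$ are $mh,mh,m,m$. By (15), the initial correlations are at least $2mh-\omega m/2$ on $P$ and at most $mh+2m$ elsewhere. Hence $S=T^0$ is contained in $P$.

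*Least squares coefficients.* Let $\Delta\subset Q$ be empty or have $L$ elements. Put $\mathbf z=\mathrm{ls}(S\cup\Delta)$ and $E=\|\mathbf x-\mathbf z\|_\infty$. By (15), the normal equations on $S$ are

$$2\Big(mh-\sum_{i\in S}z_i\Big)-(d-2)z_j+\epsilon_j=0,\qquad|\epsilon_j|\le\omega dE. \tag{16}$$

Without the errors, their solution is the constant $z^*=2mh/(2s+d-2)$. Summing (16) over $j$ gives $2\left|\sum_{i\in S}(z_i-z^*)\right|\le\omega dE$. Substituting this back gives $|z_j-z^*|\le4\omega E$ on $S$.

In the same way, $|z_j-z^\circ|\le4\omega E$ on $\Delta$, where $z^\circ=2m/(2L+d-2)$. The parameter ranges give

$$\frac{2h}{15\Lambda}\le z^*\le\frac h4,\qquad 0<z^\circ\le\frac h{20\Lambda}.$$

Thus $E\le\max\{h,\ h/4+4\omega E\}$, which forces $E\le h$. Consequently,

$$|z_j|\le\frac{0.09\,h}{\Lambda}<|z_i|\qquad\text{for all }j\in\Delta,\ i\in S. \tag{17}$$

*The iteration.* Take $\Delta=\emptyset$ in (16). The residual on each of hubs $1$ and $2$ then has magnitude at most $dh(1/4+5\omega)/2\le m/12$. On hubs $3$ and $4$ it equals $m$.

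By (15), the residual correlations exceed $1.9m$ on $Q$. Elsewhere their magnitudes are at most

$$m+\frac m6+\frac m2+\frac{\omega m}2<1.7m.$$

The supplement set is therefore contained in $Q$, and by (17) all of it is discarded. Hence $T^l=S\subset P$ for every $l$. □

Part (ii) covers SP, and it also covers the size $L=0.25K$ recommended in [1]. It concerns a worst-case signal on a sparse matrix, so it does not conflict with the Gaussian simulations reported there. The cause of failure is visible in (17). Many supplement columns share the task of fitting the same rows, so each receives a small coefficient and all are discarded together.

## 6. CONCLUSION

Without the RIP, the size of the supplement set decides whether BMP works at all. Under (2) and (3), and with a candidate set of sufficient size $O(K)$, every $L<\phi^2/(\rho(1-\rho))$ gives exact and stable recovery. This bound is sharp for $\phi^2<1-\rho$. Small supplement sets therefore extend least squares pursuit to expander matrices, and on the random ensemble of Theorem 4 the transition occurs at $L$ of order $\log N$. The recovery guarantees do not cover $s=K$, and the failure on random matrices is proved only for the stated parameters, with $N=\Theta(K^3)$.

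## 7. REFERENCES

[1] L. Chen and Y. Gu, "Backtracking matching pursuit with supplement set of arbitrary size," *Proc. IEEE ICASSP*, 2013.

[2] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Information Theory*, vol. 55, no. 5, 2009.

[3] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, 2009.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[6] P. Indyk and M. Ružić, "Near-optimal sparse recovery in the $L_1$ norm," *Proc. IEEE FOCS*, 2008.

[7] S. Jafarpour, W. Xu, B. Hassibi, and R. Calderbank, "Efficient and robust compressed sensing using optimized expander graphs," *IEEE Trans. Information Theory*, vol. 55, no. 9, 2009.

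[8] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, vol. 20, no. 6, 2010.

[9] P. Jain, A. Tewari, and I. Dhillon, "Orthogonal matching pursuit with replacement," *Proc. NIPS*, 2011.

[10] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *Proc. NIPS*, 2014.

[11] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571, 2020.

[12] V. Temlyakov, "Sparse approximation and recovery by greedy algorithms in Banach spaces," *Forum of Mathematics, Sigma*, vol. 2, 2014.

[13] S. van de Geer and P. Bühlmann, "On the conditions used to prove oracle results for the Lasso," *Electronic Journal of Statistics*, vol. 3, 2009.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

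[15] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *Journal of the ACM*, vol. 56, no. 4, 2009.

[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*, Cambridge University Press, 2005, Theorem 4.4.
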